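# When Is the Best LTI Predictor a Stable Stochastic Model? An Exact Condition on the Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic linear time-invariant (LTI) system with inputs is commonly learned by minimizing the prediction loss over stable predictors of a fixed order and reading the system matrices off the result. If that order is too low, the system obtained need not be stable. We determine the inputs for which it always is: they are those for which an explicit $H_\infty$ norm $\beta$ is at most one. We 1) show that for $\beta\le1$ optimal predictors give stable models, and excess loss bounds the instability of all other predictors, 2) construct, for every input with $\beta>1$, a stable data generator whose nearly optimal predictors all give unstable models, 3) obtain necessary and sufficient conditions for ARX models.

## 1 Introduction

Stochastic LTI systems in innovation form correspond to LTI predictors. Eringis et al. (2022) use this correspondence to turn system identification into a learning problem, for which they prove PAC-Bayesian-like bounds. Their hypotheses are predictors with a Schur state matrix $\hat A$. The identified model has a different state matrix, $\hat A+\hat K\hat C$, and it is a stochastic LTI system only if this matrix is Schur too.

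Their Appendix C justifies the identification step when the loss can be brought close to that of the true system. We ask what happens otherwise. **Does the best predictor of a given order describe a stable system at all?**

We show that the answer is yes for every data generator and every order if and only if one number $\beta$, computed from the input alone, is at most one.

**Motivation.** PAC-Bayesian bounds do not need the true system to lie in the hypothesis class, but they certify only one-step prediction. An unstable model can predict well and still diverge in simulation. The input is often chosen by the experimenter, so a condition on it can be checked before any output is recorded.

**Related work.** Three lines of research are relevant.

**Stability of least-squares models.** Without inputs, the best autoregression is stable (Whittle, 1963). Equation-error (ARX) models are stable for white inputs (Mullis and Roberts, 1976), but not in general (Söderström and Stoica, 1981). The closest result to ours is by Regalia and Stoica (1995): multivariable ARX models are stable when the input is autoregressive of low enough order. In our notation such inputs have $\beta_q=0$. We show that the exact condition is $\beta_q\le1$, and we treat the nonconvex class of all state-space predictors. We know of no earlier necessary and sufficient condition for either class.

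**Enforcing stability.** Maciejowski (1995) and Lacy and Bernstein (2003) modify subspace algorithms so that they return stable models. Our results say for which inputs a stability constraint never costs any prediction loss.

**PAC-Bayesian bounds for LTI systems.** The bounds of Eringis et al. (2022) were developed further by Eringis et al. (2023) and Petreczky et al. (2026). The latter also bound the parameter error. They do not address whether the optimum of a class that is too small describes a stable system.

**Outline of the paper.** Section 2 states the problem and Section 3 relates it to PAC-Bayesian bounds. Section 4 contains the results and Section 5 evaluates them for some inputs. Proofs are in the appendices.

## 2 Problem formulation

**Notation and terminology.** The symbol $z$ denotes both the delay operator and a complex variable. A rational matrix is *stable* if it has no poles in $|z|\le1$. We write $r(A)$ for the spectral radius and $|\cdot|$ for the Euclidean norm.

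Random variables are centered and may be complex. We put $\|a\|^2=\mathbf E|a|^2$, $\langle a,b\rangle=\mathbf E[a\bar b]$ and $\operatorname{Cov}(a)=\mathbf E[aa^*]$. The *residual* of $a$ given $b$ is what remains after orthogonal projection onto the complex span of the entries of $b$. Its covariance is $\operatorname{Cov}(a\mid b)$. An omitted time argument is $t$.

### 2.1 Data and predictors

**Data generator.** Let $\varepsilon,\nu$ be independent standard Gaussian white noises of dimensions $n_u,n_y$.

**Assumption 2.1.** The input and output are
$$u=W(z)\varepsilon,\qquad y=G(z)u+H(z)\nu,$$
where $W,W^{-1},G,H,H^{-1}$ are real, rational and stable.

This is the assumption of Eringis et al. (2022), with nonsingular innovation covariance and no feedback from $y$ to $u$. Feedback has to be excluded, because an unstable plant in a stabilizing loop also produces stationary data.

We fix the input and call $(G,H)$ the *generator*. Write $W(z)=\sum_jW_jz^j$ and $\Sigma=H(0)H(0)^T$, and let $\sigma^2>0$ be the smallest eigenvalue of $\Sigma$. Let $\mathbf E_t$ denote conditional expectation given $\varepsilon(s),\nu(s)$ for $s\le t$.

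**Class of predictors.** The class $\mathcal F_n$, $n\ge1$, consists of all real systems $f$ of the form
$$\hat x(t+1)=\hat A\hat x(t)+\hat Ky(t)+\hat Bu(t),\qquad \hat y(t)=\hat C\hat x(t)+\hat Du(t),$$
with $n$ states and $r(\hat A)<1$. We use the stationary solution. The prediction error, generalization loss and excess loss are
$$e=y-\hat y,\qquad \mathcal L(f)=\|e\|^2,\qquad \mathcal E(f)=\mathcal L(f)-\min_{g\in\mathcal F_n}\mathcal L(g).$$
The minimum is attained (Appendix A). We call $f$ *optimal* if $\mathcal E(f)=0$.

Let $d(t)$ be the projection of $e(t)$ onto the span of $\hat x(t),u(t)$. We call $f$ *fitted* if $d=0$. Changing $(\hat C,\hat D)$ removes $d$ and leaves the state unchanged, so
$$\|d\|^2\le\mathcal E(f).\tag{1}$$
Every stationary point of $\mathcal L$ on $\mathcal F_n$ is fitted.

### 2.2 The stochastic model of a predictor

Substituting $y=\hat y+e$ gives the *model* of $f$:
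$$\hat x(t+1)=A_f\hat x(t)+B_fu(t)+\hat Ke(t),\qquad y(t)=\hat C\hat x(t)+\hat Du(t)+e(t),\tag{2}$$
where $A_f=\hat A+\hat K\hat C$ and $B_f=\hat B+\hat K\hat D$. The model is stable if $r(A_f)<1$.

**Problem 2.1.** Call an input *safe* if, for every generator and every $n$, all optimal predictors in $\mathcal F_n$ have stable models. Which inputs are safe?

## 3 PAC-Bayesian Framework

A PAC-Bayesian inequality bounds $E_{f\sim\rho}\mathcal L(f)$ for a posterior $\rho$, and the associated oracle inequality bounds the average excess loss. We would like such a bound to control the total instability
$$h(f)=\sum_i\ln\max\{1,|\lambda_i(A_f)|\},$$
where eigenvalues are counted with multiplicity.

For any input, the classical argument through Jensen's formula gives
$$h(f)\le\frac{\mathcal L(f)-\operatorname{tr}\Sigma}{2\sigma^2}.\tag{3}$$
Here $\operatorname{tr}\Sigma$ is the best loss over predictors of all orders. If $n$ is too small, the right side stays bounded away from zero however much data is used. What is needed is (3) with $\mathcal E(f)$ in the numerator.

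## 4 Main Results

**Definition 4.1 (Constants $\beta_q,\beta_q^{\mathbb R}$).** For complex $\mu$ in a neighborhood of the closed unit disk, let
$$U(\mu,t)=\sum_{j\ge0}\mu^j\,\mathbf E_tu(t+j).$$
For $q\ge0$, let $\tilde U_q(\mu,t)$ be its residual given $u(t),\dots,u(t-q)$. Put $Z_q(\mu)=W(\mu)^{-1}\tilde U_q(\mu)$ and
$$\beta_q=\max_{|\mu|=|v|=1}\|vZ_q(\mu)\|,\qquad \beta_q^{\mathbb R}=\max_{|\mu|=|v|=1}\|\operatorname{Re}\,vZ_q(\mu)\|,$$
where $v$ ranges over complex row vectors. We write $\beta=\beta_0$.

**Remark 4.1 (Meaning and computation).** The sum $U$ is a discounted forecast of the input, as in Hansen and Sargent (1980). Its revision at time $t$ is $W(\mu)\varepsilon(t)$. Thus $\beta$ compares the part of the forecast that $u(t)$ does not reveal with one revision of the forecast.

Take a minimal realization $s(t+1)=A_us(t)+B_u\varepsilon(t)$, $u(t)=C_us(t)+W_0\varepsilon(t)$. With $P_q=\operatorname{Cov}(s(t+1)\mid u(t),\dots,u(t-q))$,
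$$\beta_q=\max_{|\mu|=1}\left\|W_0^{-1}C_u\big(I-\mu(A_u-B_uW_0^{-1}C_u)\big)^{-1}P_q^{1/2}\right\|_2 .\tag{4}$$
Hence $\beta_q$ decreases to zero as $q$ grows. It vanishes exactly when $u$ is autoregressive of order at most $q+1$. Also $\beta_q/\sqrt2\le\beta_q^{\mathbb R}\le\beta_q$.

**Theorem 4.1 (Stability).** *The following hold for every generator and every $n$.*

*(a) Every fitted $f\in\mathcal F_n$ satisfies $r(A_f)<\max\{1,\beta\}$.*

*(b) If $\beta\le1$, every $f\in\mathcal F_n$ satisfies*
$$h(f)\le\frac{\mathcal E(f)}{2\sigma^2}.\tag{5}$$

No minimality or stability margin is assumed. Part (a) also covers the local minima at which a numerical search may stop.

**Theorem 4.2 (Instability).** *Let $\beta>1$ and $n\ge2$. There are a generator with $2n$ outputs and an $\epsilon>0$ such that every $f\in\mathcal F_n$ with $\mathcal E(f)\le\epsilon$ has $r(A_f)\ge1+\epsilon$.*

Together these theorems solve Problem 2.1.

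**Corollary 4.1.** *The following are equivalent:*

1. *The input is safe.*
2. *$\beta\le1$.*
3. *Inequality (5) holds for all generators, orders and predictors.*

For $\beta\le1$, every posterior on $\mathcal F_n$, data-dependent or not, therefore satisfies $E_\rho h\le E_\rho\mathcal E/(2\sigma^2)$. For $\beta>1$ and the generator of Theorem 4.2, Markov's inequality bounds the posterior mass of stable models by $E_\rho\mathcal E/\epsilon$. In that case successful learning drives the posterior onto unstable models.

Next consider ARX$(p,q)$ models $a(z)y=b(z)u+e$, with real matrix polynomials satisfying $\deg a\le p$, $a(0)=I$ and $\deg b\le q$. The least-squares model is the unique minimizer of $\|e\|^2$. It is stable if $\det a$ has no zeros in $|z|\le1$.

**Theorem 4.3 (ARX models).** *Fix $n_y,p,q$. The least-squares ARX$(p,q)$ model is stable for every generator with $n_y$ outputs*

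*(a) if and only if $\beta_q\le1$, when $n_y\ge2$, $p\ge1$, $q\ge0$;*

*(b) if and only if $\beta_q^{\mathbb R}\le1$, when $n_y=1$, $p\ge2$, $q\ge1$.*

So every input in Assumption 2.1, autoregressive or not, has a finite least number of input lags that guarantees stability. That number depends neither on the plant nor on $p$.

For state-space predictors with one output, optimizing the poles of the predictor can add stability, but it does not always do so.

**Theorem 4.4 (One output).** *Let $n_y=1$.*

*(a) If $u$ is vector autoregressive of order two, then every optimal predictor of every order has a stable model, whatever the value of $\beta$.*

*(b) Let $u(t)=\varepsilon(t)-\alpha\varepsilon(t-1)$ be scalar, with $0<\alpha<1$. The optimal predictors in $\mathcal F_1$ have stable models for every generator if and only if $\beta\le1$.*

By part (a), Theorem 4.2 cannot hold in general with a single output. By part (b), the threshold $1$ is sharp even for one input, one output and one state.

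## 5 Numerical Examples

The formulas below are derived in Appendix A. All inputs are scalar.

**Moving average.** For $u(t)=\varepsilon(t)-\alpha\varepsilon(t-1)$ with $0<\alpha<1$, we have $\beta_q^{\mathbb R}=\beta_q$ and
$$\beta_q\le1\iff 2\alpha^{2q+4}\le1-\alpha.$$
The input is safe exactly for $\alpha\le\alpha_*\approx0.648$. For $\alpha=0.9$, stability of ARX models is guaranteed exactly when $q\ge13$.

**Second-order autoregression.** For $u(t)=\Phi_1u(t-1)+\Phi_2u(t-2)+W_0\varepsilon(t)$,
$$\beta^2=\frac{\Phi_2^2}{1-\Phi_2^2}.$$
The input is safe exactly when $|\Phi_2|\le1/\sqrt2$.

**A faint echo.** For $u(t)=\varepsilon(t)-\alpha\varepsilon(t-k)$ with $0<\alpha<1$,
$$\beta^2=\frac{\alpha^2}{(1-\alpha)^2}\Big(k-1+\frac{\alpha^2}{1+\alpha^2}\Big).$$
With $\alpha=0.1$, the input is unsafe exactly when $k\ge82$. For any $\alpha$, a long enough delay makes it unsafe. Thus white noise is safe, but there are unsafe inputs with arbitrarily flat spectra.

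**Size of the instability.** In the autoregression take $\Phi_1=0$, and put $g=(1-\Phi_2^2)^{1/2}$. Let $y(t)=u(t-1)+gu(t)+\delta\nu(t)$. As $\delta\to0$, the fitted predictor with state $y(t-1)$ has $A_f\to\frac12\sqrt{1+\beta^2}$. So Theorem 4.1(a) is tight within a factor of two for large $\beta$.

## 6 Conclusion

Optimal prediction is guaranteed to produce a stable stochastic LTI system exactly when the input satisfies $\beta\le1$. The same condition decides whether excess-loss bounds control the instability of the learned model. For ARX models we found the exact condition for every number of outputs. The exact condition for the full state-space class with a prescribed small number of outputs remains open, and Theorem 4.4 shows that it can differ from $\beta\le1$.

## A Additional details

**Existence of optimal predictors.** The spectral density of $(y,u)$ is bounded above and below by positive multiples of $I$. So the impulse responses of a minimizing sequence are bounded in $\ell_2$ and have a weak limit point. Its Hankel matrix has rank at most $n$, and square summability makes its minimal realization Schur. The loss is weakly lower semicontinuous, so the limit is optimal.

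**Formula (4).** Let $\tilde s$ be the residual of $s(t+1)$ given $u(t),\dots,u(t-q)$. Then $\tilde U_q(\mu)=\mu C_u(I-\mu A_u)^{-1}\tilde s$. Now use
$$W(\mu)W_0^{-1}C_u=C_u(I-\mu A_u)^{-1}\big(I-\mu(A_u-B_uW_0^{-1}C_u)\big).$$
The expression for $\tilde U_q$ also shows that, for fixed $\mu$, it is a stable rational filter of $u$.

**Moving average and echo.** For the moving average, $U(\mu)=u-\mu\alpha\varepsilon$. The residual variance of $\varepsilon(t)$ given $u(t),\dots,u(t-q)$ is $\alpha^{2q+2}/\sum_{i=0}^{q+1}\alpha^{2i}$. Both maxima in Definition 4.1 occur at $\mu=v=1$, and
$$\beta_q^2=\frac{1+\alpha}{1-\alpha}\cdot\frac{\alpha^{2q+4}}{1-\alpha^{2q+4}}.$$
For the echo, $U(\mu)=u-\alpha\sum_{j=1}^k\mu^j\varepsilon(t+j-k)$. Only the last summand is correlated with $u(t)$, and $\min_{|\mu|=1}|W(\mu)|=1-\alpha$.

**Autoregression.** Summing the forecast recursion gives, also for vector inputs,
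$$W(\mu)^{-1}U(\mu,t)=W_0^{-1}\big(u(t)+\mu\Phi_2u(t-1)\big).\tag{6}$$
In the scalar case the Levinson recursion gives $\operatorname{Cov}(u(t-1)\mid u(t))=W_0^2/(1-\Phi_2^2)$, which yields $\beta$.

For the last example, scale $u$ to unit variance and let $\delta\to0$. The residual of $y(t-1)$ given $u(t)$ has variance $2g^2$, and its covariance with $y(t)$ is $g$. Hence $A_f\to1/(2g)$.

## B Proofs

Both directions rest on one identity. It extends the usual Lyapunov argument for least-squares models by adding the forecast of the input to a mode of the model.

**Lemma B.1.** *Let $\xi,\eta$ be complex scalar processes obtained from $(\varepsilon,\nu)$ by stable filters. Suppose that*
$$\xi(t+1)=\lambda\xi(t)+bu(t)+\eta(t),$$
*where $b$ is a row vector and $\mu=1/\lambda$ lies in the disk of convergence of $\sum_jW_j\mu^j$. Suppose also that $\eta(t)$ is orthogonal to $\xi(t),u(t),\dots,u(t-q)$. Define*
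$$Q=|bW(\mu)|^2+\|\eta\|^2+2\operatorname{Re}\langle b\tilde U_q(\mu),\eta\rangle .\tag{7}$$
*Then $Q>0$ implies $|\lambda|<1$, and $Q<0$ implies $|\lambda|>1$.*

*Proof.* From the definition of $U$,
$$\mu\,\mathbf E_tU(\mu,t+1)=U(\mu,t)-u(t),\qquad U(\mu,t)-\mathbf E_{t-1}U(\mu,t)=W(\mu)\varepsilon(t).$$
The stationary process $\chi(t)=\xi(t)+\mu b\,\mathbf E_{t-1}U(\mu,t)$ is known at time $t-1$. Put $\psi=\lambda\xi+bU(\mu)$. Then
$$\psi(t)=\lambda\chi(t)+bW(\mu)\varepsilon(t),\qquad \chi(t+1)=\psi(t)+\eta(t).$$
The first equation gives $\|\psi\|^2=|\lambda|^2\|\chi\|^2+|bW(\mu)|^2$. Orthogonality gives $\langle\psi,\eta\rangle=\langle b\tilde U_q(\mu),\eta\rangle$. Taking variances in the second equation, we obtain
$$(1-|\lambda|^2)\|\chi\|^2=Q.\qquad\square$$

Completing the square in (7) gives
$$Q=|bW(\mu)|^2-\|S\|^2+\|\eta+S\|^2\tag{8}$$
with $S=b\tilde U_q(\mu)$. If $\eta$ is real, (8) also holds with $S=\operatorname{Re}\,b\tilde U_q(\mu)$.

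**Lemma B.2.** *In Lemma B.1, let $|\lambda|\ge1$ and $\eta=ke$, where $e$ is the error of a predictor and $k\ne0$ is a row vector. Then $|\lambda|<\beta_q$. If $\eta$ is real, then also $\beta_q^{\mathbb R}>1$.*

*Proof.* The noise $\nu(t)$ enters $e(t)$ as $H(0)\nu(t)$ and does not enter $S$. Hence $\|\eta+S\|^2\ge k\Sigma k^*>0$. Since $Q\le0$, (8) gives $\|S\|>|v|$, where $v=bW(\mu)$.

Keep $v$ fixed. The map $\zeta\mapsto vZ_q(\zeta)$ is analytic with values in $L^2$, and it vanishes at zero. Schwarz's lemma gives $\|vZ_q(\mu)\|\le\beta_q|\mu||v|$. Since $vZ_q(\mu)=b\tilde U_q(\mu)$, it follows that $\beta_q|\mu|>1$.

For real $\eta$, apply the maximum principle to the subharmonic function $\|\operatorname{Re}\,vZ_q(\zeta)\|$. It gives $|v|<\|S\|\le\beta_q^{\mathbb R}|v|$. $\square$

**Lemma B.3.** *Take $n_y,p,q$ as in either case of Theorem 4.3, and suppose that the corresponding constant exceeds one. Then for some generator the least-squares ARX$(p,q)$ model has a zero of $\det a$ in $|z|<1$.*

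*Proof.* We first put a mode of any least-squares model into the form of Lemma B.1. Let $ka(\mu)=0$ with $k\ne0$, and put $\lambda=1/\mu$. Factor
$$ka(z)=(1-\lambda z)a_1(z),\qquad kb(z)-kb(\mu)=(1-\lambda z)b_1(z).$$
The process $\xi(t+1)=a_1(z)y(t)-b_1(z)u(t)$ satisfies
$$\xi(t+1)=\lambda\xi(t)+kb(\mu)u(t)+ke(t).\tag{9}$$
Here $\xi(t)$ is a linear combination of the regressors, so the orthogonality hypothesis of Lemma B.1 holds.

*Construction.* By hypothesis and continuity there are a nonreal $\mu_0$ on the unit circle, a row vector $b_*$ and a $\delta>0$ with
$$\|S_0\|^2>|b_*W(\mu_0)|^2+2\delta^2.\tag{10}$$
Here $S_0=b_*\tilde U_q(\mu_0)$ if $n_y\ge2$, and $S_0=\operatorname{Re}\,b_*\tilde U_q(\mu_0)$ if $n_y=1$.

Choose a scalar polynomial $a_0$ of degree $p$ with $a_0(0)=1$, whose zeros are simple, lie on the unit circle and include $\mu_0$. The remaining choices depend on the case.

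- If $n_y=1$, take $a_0$ real, and take a real $b_0(z)$ of degree at most one with $b_0(\mu_0)=b_*$. Put $Y=y$ and $e_0=-S_0+\delta\nu$.
- If $n_y\ge2$, take $a_0$ complex with $a_0(\bar\mu_0)\ne0$, and $b_0(z)=b_*$. Put $Y=y_1+iy_2$ and $e_0=-S_0+\delta(\nu_1+i\nu_2)$. Let any further outputs be independent white noises. They decouple from the regression, and we ignore them.

For $0<\gamma<1$ put $a_\gamma(z)=a_0((1-\gamma)z)$, and define the generator by
$$a_\gamma(z)Y=b_0(z)u+e_0.\tag{11}$$
It satisfies Assumption 2.1. In the second case we read (11) as two real equations.

*The regression as $\gamma\to0$.* Let $x$ collect the real regressors $y(t-1),\dots,y(t-p)$, and let $\tilde x$ be its residual given $u(t),\dots,u(t-q)$. The zeros of $a_0$ are simple, so the impulse response of $1/a_\gamma$ is bounded uniformly in $\gamma$. The covariance function of $(u,e_0)$ decays geometrically. Therefore the covariances of $x$ with $e_0(t)$ and with the input regressors stay bounded.

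On the other hand, the smallest eigenvalue of $\operatorname{Cov}(\tilde x)$ tends to infinity. Indeed, the part of $x$ driven by $\nu$ bounds it below by
$$\delta^2\min_c\|c/a_\gamma\|_{H_2}^2,$$
where $c$ ranges over complex polynomials of degree less than $p$ with unit coefficient norm. In the second case this uses the circularity of $\nu_1+i\nu_2$. No such $c$ vanishes at all $p$ zeros of $a_0$, so the minimum diverges, by compactness and Fatou's lemma.

Since $e_0$ is orthogonal to the input regressors, its projection onto all the regressors is
$$\mathbf E[e_0x^T]\operatorname{Cov}(\tilde x)^{-1}\tilde x.$$
Its norm and its coefficients on the regressors tend to zero. Hence the least-squares coefficients converge to those of (11) with $\gamma=0$, and the least-squares error converges to $e_0$ in $L^2$.

*The unstable zero.* The limiting determinant is $a_0(z)$ in the first case and $a_0(z)\overline{a_0(\bar z)}$ in the second. It has a simple zero at $\mu_0$. So $\det a$ has a zero $\mu\to\mu_0$, with left null vector $k=1$ or $k\to(1,i)$ respectively. In (9) we then have $kb(\mu)\to b_*$ and $ke\to e_0$. By (8) and (10),
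$$\lim_{\gamma\to0}Q\le|b_*W(\mu_0)|^2-\|S_0\|^2+2\delta^2<0.$$
Lemma B.1 gives $|\mu|<1$ for small $\gamma$. $\square$

**Proof of Theorem 4.1(a).** Let $vA_f=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. Then $v\hat K\ne0$, since otherwise $\lambda$ would be an eigenvalue of $\hat A$. Multiply the state equation in (2) by $v$. As $f$ is fitted, Lemma B.2 applies with $\xi=v\hat x$, $k=v\hat K$ and $q=0$. It gives $|\lambda|<\beta$. $\square$

**Proof of Theorem 4.1(b).** Assume $h(f)>0$. Choose $V$ of full row rank with $VA_f=\Lambda V$, where $\Lambda$ carries exactly the eigenvalues of modulus greater than one. Thus $h(f)=\ln|\det\Lambda|$. Put $M=\Lambda^{-1}$, $K=V\hat K$, $\xi=V\hat x$, and
$$\mathcal U(t)=\sum_{j\ge0}M^jVB_f\,\mathbf E_tu(t+j),\qquad R=\sum_{j\ge0}M^jVB_fW_j,\qquad T=\operatorname{Cov}(\mathcal U\mid u).$$

*Step 1: a positive Pick matrix.* Expand $Z_0(\mu)=\sum_lZ^{(l)}\mu^l$. Since $\tilde U_0=WZ_0$, the residual of $\mathcal U(t)$ given $u(t)$ is $\sum_lM^lRZ^{(l)}$. For a row vector $a$, put $g_l=aM^lR$. Parseval's identity and $\beta\le1$ give
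$$\sum_{j\ge0}aM^jTM^{*j}a^*=\sum_{j\ge0}\Big\|\sum_{l\ge0}g_{j+l}Z^{(l)}\Big\|^2\le\int_{|\mu|=1}\Big\|\Big(\sum_{l\ge0}g_l\mu^{-l}\Big)Z_0(\mu)\Big\|^2\frac{|d\mu|}{2\pi}\le\sum_{l\ge0}|g_l|^2 .$$
It follows that
$$\Pi:=\sum_{j\ge1}M^j(RR^*-T)M^{*j}\succeq0,\qquad \Lambda\Pi\Lambda^*=\Pi+RR^*-T.\tag{12}$$

*Step 2: covariance inequalities.* Put $\chi(t)=\xi(t)+M\,\mathbf E_{t-1}\mathcal U(t)$, $\psi=\Lambda\xi+\mathcal U$ and $X=\operatorname{Cov}(\chi)$. As in Lemma B.1,
$$\psi=\Lambda\chi+R\varepsilon,\qquad \chi(t+1)=\psi(t)+Ke(t).$$
Let $\psi'$ be the projection of $\psi$ onto the span of $\hat x(t),u(t)$. This span contains the entries of $\xi$ and $u$, so $\operatorname{Cov}(\psi-\psi')\preceq T$. The projection of $\chi(t+1)$ onto the same span is $\psi'+Kd$. Its residual contains the orthogonal summand $KH(0)\nu(t)$. Therefore
$$\operatorname{Cov}(\psi')\succeq\Lambda X\Lambda^*+RR^*-T,\qquad X\succeq\operatorname{Cov}(\psi'+Kd)+K\Sigma K^*.\tag{13}$$

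We also have $X\succ0$. Suppose $a\chi=0$. Since $\mathcal U$ depends only on $\varepsilon$, the part of $aV\hat x$ driven by $\nu$ vanishes. This means $aV\hat A^j\hat K=0$ for all $j\ge0$. By induction,
$$a\Lambda^jV=aVA_f^j=aV\hat A^j\to0.$$
As $V$ has full row rank and $M^j\to0$, we get $a=0$.

*Step 3: determinants.* This step is a second-moment version of the entropy argument in data-rate theorems (Nair and Evans, 2004). Let $\pi$ have covariance $\Pi$ and be independent of everything else. Put
$$m=\psi'+\pi,\qquad o=d+H(0)\nu,\qquad N=X+\Pi\succ0.$$
By (12) and (13),
$$\operatorname{Cov}(m)\succeq\Lambda N\Lambda^*,\qquad \operatorname{Cov}(m\mid o)\preceq\operatorname{Cov}(m+Ko)\preceq N,\qquad \operatorname{Cov}(o\mid m)\succeq\Sigma.$$
Computing the determinant of the joint covariance by its two Schur complements gives
$$\det\operatorname{Cov}(m)\,\det\operatorname{Cov}(o\mid m)=\det\operatorname{Cov}(o)\,\det\operatorname{Cov}(m\mid o).$$
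Hence $|\det\Lambda|^2\det\Sigma\le\det(\Sigma+\operatorname{Cov}(d))$. Taking logarithms and using (1),
$$2h(f)\le\operatorname{tr}\big(\Sigma^{-1}\operatorname{Cov}(d)\big)\le\mathcal E(f)/\sigma^2.\qquad\square$$

**Proof of Theorem 4.2.** Apply Lemma B.3 with $n_y=n$, $p=1$ and $q=0$. Call the resulting output $y^{(1)}$, and put $x(t)=y^{(1)}(t-1)$. The regression of $x(t+1)$ on $x(t),u(t)$ is $A_*x+B_*u$ with $r(A_*)>1$. The covariance of $(x,u)$ is nonsingular.

We add outputs that force every good predictor to use nearly this state. For $L\ge1$ let
$$y^{(2)}(t)=Lx(t)+\nu^{(2)}(t),$$
where $\nu^{(2)}$ is new standard white noise. The joint noise filter is block triangular with stably invertible diagonal blocks, so Assumption 2.1 holds. The matrix $\Sigma$ does not depend on $L$. The predictor with state $x$ and outputs $(0,Lx)$ has loss $\|x\|^2+n$, which does not depend on $L$ either.

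Let $L\to\infty$, and for each $L$ choose any $f\in\mathcal F_n$ with $\mathcal E(f)\le1/L$. These losses are bounded. Writing $\hat C_2,\hat D_2$ for the rows that predict $y^{(2)}$, we get
$$\|x-L^{-1}\hat C_2\hat x-L^{-1}\hat D_2u\|\to0.$$
Both $x(t)$ and $\hat x(t)$ are independent of $\varepsilon(t)$, and $W_0$ is invertible. So $L^{-1}\hat D_2\to0$, and hence $L^{-1}\hat C_2\hat x\to x$ in mean square. In particular $\hat C_2$ is eventually invertible. After a change of state coordinates, $\hat x\to x$.

The gains $\hat K$ are then bounded, because $\hat K\Sigma\hat K^T\preceq\operatorname{Cov}(\hat x)$. By (2), the regression of $\hat x(t+1)$ on $\hat x(t),u(t)$ is
$$A_f\hat x+B_fu+\hat Kd,$$
and $\hat Kd\to0$ by (1). The covariances defining this regression converge to those of $(x,u)$, so $A_f\to A_*$.

The choices of $f$ were arbitrary. Thus for some $L$, every $f$ with $\mathcal E(f)\le1/L$ has $r(A_f)\ge(1+r(A_*))/2$. Take $\epsilon=\min\{1/L,(r(A_*)-1)/2\}$. $\square$

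**Proof of Theorem 4.3.** Suppose $\det a(\mu)=0$ with $|\mu|\le1$. Apply Lemma B.2 to (9), with $k=1$ when $n_y=1$. It shows that the corresponding constant exceeds one. The converse is Lemma B.3. $\square$

### B.1 Single output

For $n_y=1$, the errors of predictors in $\mathcal F_n$ are exactly
$$e=\frac{a(z)y-b(z)u}{c(z)},\tag{14}$$
where $a,b,c$ are real polynomials of degree at most $n$, $a(0)=c(0)=1$, and $c$ has no zeros in $|z|\le1$. Indeed, a predictor gives $c=\det(I-z\hat A)$ and $a=\det(I-zA_f)$, and the observer canonical form gives the converse.

**Proof of Theorem 4.4(a).** Let $f$ be optimal. Differentiating the loss with respect to $b$ and $c$ in (14) shows that $e$ is orthogonal to $z^ju/c$ for $0\le j\le n$, and to $z^je/c$ for $1\le j\le n$.

Let $\zeta$ be an eigenvalue of $\hat A$. Then $z/(1-\zeta z)$ is a linear combination of $z^j/c$, $1\le j\le n$. With $g_j=\mathbf E[u(t-j)e(t)]$, we obtain
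$$g_0=0,\qquad \sum_{j\ge1}\zeta^{j-1}g_j=0,\qquad \sum_{j\ge1}\zeta^{j}\,\mathbf E[e(t-j)e(t)]=0.\tag{15}$$

Put $F(z)=\sum_{j\ge0}z^j\,\mathbf E[\varepsilon(t-j)e(t)]$. The autoregression for $u$ and the first two equations in (15) give
$$\zeta W_0F(\zeta)=\sum_{j\ge0}\zeta^{j+1}(g_j-\Phi_1g_{j+1}-\Phi_2g_{j+2})=\Phi_2g_1.$$
The spectral density of $e$ dominates $|F|^2$ on the unit circle. By the third equation in (15), its Poisson integral at $\zeta$ equals $\|e\|^2$. Subharmonicity gives $|F(\zeta)|\le\|e\|$. Hence $\phi=W_0^{-1}\Phi_2g_1$ satisfies $|\phi|<\|e\|$.

Suppose $A_f$ has an eigenvalue with $|\lambda|\ge1$. As in the proof of Theorem 4.1(a), its left eigenvector has $v\hat K\ne0$. Scale it so that $v\hat K=1$, and apply Lemma B.1 with $\eta=e$ and $b=vB_f$. By (6) and (7),
$$Q=|bW(\mu)|^2+\|e\|^2+2\operatorname{Re}\big(\mu\,bW(\mu)\phi\big)\ge\|e\|^2-|\phi|^2>0.$$
This gives $|\lambda|<1$, a contradiction. $\square$

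**Proof of Theorem 4.4(b).** Sufficiency is Theorem 4.1(a). Assume $\beta>1$. This means that
$$S:=\tilde U_0(1)=-\frac{\alpha^2(\alpha+z)}{1+\alpha^2}\,\varepsilon\qquad\text{satisfies}\qquad\|S\|>1-\alpha.$$
Consider the generator
$$y(t)=(1-\gamma)y(t-1)+\varepsilon(t)+\tau u(t)+\delta\nu(t),\qquad \tau=\frac2{1+\alpha}-\frac{1+\alpha}{1+\alpha^2}.$$
In (14) write $a=1-\lambda z$ and $c=1-\theta z$, so that $\lambda=A_f$ and $\theta=\hat A$.

*The limit $\gamma\to0$ for fixed $\delta>0$.* The choice $\lambda=1-\gamma$ gives the error
$$e_{\theta,b}=\frac{\varepsilon+(\tau-b(z))u+\delta\nu}{1-\theta z}.$$
So the optimal loss is at most $J_\delta=\inf_{\theta,b}\|e_{\theta,b}\|^2$.

Take any sequence of optimal predictors as $\gamma\to0$. The first two impulse-response coefficients of their errors are bounded, and this bounds $\lambda$ and $b$. Pass to a subsequence along which $(\lambda,\theta,b)$ converges. Fatou's lemma, applied to the part driven by $\nu$, shows that in the limit
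$$\frac{1-\lambda z}{(1-z)(1-\theta z)}\in H_2.$$
This forces $\lambda=1$ and $|\theta|<1$. The errors thus converge weakly to $e_{\theta,b}$, and their variances are at most $J_\delta\le\|e_{\theta,b}\|^2$. So the convergence is strong, and $(\theta,b)$ attains $J_\delta$.

Along the subsequence $\hat K\hat C=\lambda-\theta$ is eventually nonzero. Apply Lemma B.1 to $\xi=\hat x/\hat K$ and $\eta=e$. The input coefficient is $B_f/\hat K=b(\mu)/(1-\theta\mu)$. Therefore $Q$ converges to
$$Q_\delta=s^2(1-\alpha)^2+\|e_{\theta,b}\|^2+2s\langle S,e_{\theta,b}\rangle,\qquad s=\frac{b(1)}{1-\theta}.$$

*The limit $\delta\to0$.* Put $z_0=1/\alpha$. As $b$ varies, the polynomial $P(z)=1+(\tau-b(z))(1-\alpha z)$ ranges over all real polynomials of degree at most two with $P(z_0)=1$. Expand $P/(1-\theta z)$ in the orthonormal basis
$$1,\qquad z,\qquad \frac{\sqrt{1-\theta^2}\,z^2}{1-\theta z}.$$
The constraint says that the coefficient vector has inner product one with
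$$m(\theta)=\big(1-\theta z_0,\ z_0(1-\theta z_0),\ z_0^2\sqrt{1-\theta^2}\big).$$
The best coefficient vector is $m(\theta)/|m(\theta)|^2$, and so
$$\min_b\|e_{\theta,b}\|^2=\frac1{|m(\theta)|^2}+\frac{\delta^2}{1-\theta^2},\qquad |m(\theta)|^2=1+z_0^2+z_0^4-2\theta z_0(1+z_0^2)+\theta^2z_0^2.$$
The function $|m(\theta)|^2$ is positive and strictly decreasing on $[-1,1]$. As $\delta\to0$, all minimizers therefore satisfy $\theta\to-1$ and $\delta^2/(1-\theta^2)\to0$. Inserting $m(-1)$ gives
$$e_{\theta,b}\to-\frac{S}{1+\alpha},\qquad P(1)\to\frac{2\alpha^2}{1+\alpha^2}.$$
Since $b(1)=\tau+(1-P(1))/(1-\alpha)$, the choice of $\tau$ gives $s\to1/(1+\alpha)$. Hence
$$Q_\delta\to\frac{(1-\alpha)^2-\|S\|^2}{(1+\alpha)^2}<0.$$

Fix $\delta$ so small that $Q_\delta<0$ at every minimizer. By the first limit and Lemma B.1, for all sufficiently small $\gamma$ every optimal predictor has $|A_f|>1$. $\square$
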